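\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}

\def\qed{\hfill$\Box$}
\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\Ahat}{\hat{A}}
\newcommand{\Dmin}{D_{\rm min}}
\newcommand{\Dav}{D_{\rm av}}
\newcommand{\la}{\lambda}
\newcommand{\LA}{\Lambda}
\newcommand{\BBQ}{{\mathbb Q}}
\newcommand{\wpo}{\quad\mbox{w.p.1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Distortion Balls, Supporting Lines,\\
and a Short Proof of the Generalized AEP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract --- }
The generalized Asymptotic Equipartition Property (AEP) of Dembo and
Kontoyiannis gives the almost sure exponent of the probability that an
i.i.d.\ codeword falls within distortion $D$ of a string from a
stationary ergodic source. It holds on general alphabets, when the mean
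distortion is finite and $D$ exceeds the minimal level $\Dmin$. We give
a short proof, in which the only limit theorem quoted from probability
is the ergodic theorem. The exponential tilt is chosen as the slope of
a supporting line to the relative entropy rate-function. As a result,
nothing has to be differentiated, the G\"artner-Ellis theorem is not
needed, and the dual formula for the rate-function comes out as a
by-product. Two known extensions then follow quickly:
(i)~Harrison's, to infinite mean distortion, for $D\neq\Dmin$; and
(ii)~Chi's, to $\psi^\pm$-mixing codebooks, for bounded distortion
measures and $D$ above the minimal level.

\medskip

\noindent
{\bf Index Terms --- } Rate-distortion theory, asymptotic
equipartition, random codebooks, large deviations, convexity.

\tableofcontents

\section{Introduction}

\subsection{Lossless and Lossy Data Compression}

The size of a random codebook is dictated by one number: the chance
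that a single codeword is an acceptable description of the message. If
this chance is $p$, then about $1/p$ codewords are needed. In lossless
compression the codeword has to equal the message
$X_1^n=(X_1,\ldots,X_n)$. For a finite-alphabet stationary ergodic
source and codewords drawn from the source distribution, the classical
AEP says that $p$ decays exponentially at the entropy rate.

\paragraph{The Generalized AEP.}
In lossy compression, any codeword in the ball $B(X_1^n,D)$ of strings
within distortion $D$ of the message is acceptable. Suppose the source
is stationary and ergodic with marginal $P$, the codeword letters are
i.i.d.\ with distribution $Q$, and the mean distortion $\Dav$ under
$P\times Q$ is finite. Dembo and Kontoyiannis \cite[Theorem~1]{DK}
showed that, for $D$ strictly between the minimal level $\Dmin$ and
$\Dav$,
\begin{equation}
-\frac1n\log Q^n(B(X_1^n,D))\to R_1(P,Q,D)\wpo,
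\label{eq:intro}
\end{equation}
where $R_1(P,Q,D)$ is a constrained infimum of relative entropies.
Their first order results on random codes, mismatched codebooks and
waiting times are organized around (\ref{eq:intro}) and its variants.

\paragraph{The Large Deviations Proof.}
The argument in \cite{DK} starts from the averaged log-moment
generating function $\LA$ of the distortion. One differentiates $\LA$
under the integral sign, shows that it is strictly convex, computes the
limits of $\LA'$ at $0$ and at $-\infty$, and solves $\LA'(\la^*)=D$.
The G\"artner-Ellis theorem \cite[Theorem~2.3.6]{DZ} then gives the
limit as a Legendre transform. Finally a separate proposition, based on
a variational inequality for relative entropy, identifies this
transform with $R_1(P,Q,D)$. Harrison's later and more general
treatment \cite[Lemmas~6--11]{Harrison} follows the same plan, with a
one-sided form of the G\"artner-Ellis theorem.

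\subsection{Main Idea, Paper Outline}

The calculus in that argument serves to produce a tilted measure whose
mean distortion is exactly $D$, and to make the distortion concentrate
there. We observe that neither property has to be checked.

The function $D\mapsto R_1(P,Q,D)$ is convex by its definition, so we
can simply take $\la^*$ to be the slope of a supporting line at $D$.
When the measure tilted by $\la^*$ is compared with this line, its mean
distortion {\em cancels}. What remains says that Chernoff's bound at
$\la^*$ already gives an exponent of at least $R_1(P,Q,D)$. For the
opposite bound we may change measure to {\em any} joint distribution
with finite relative entropy and distortion below $D$, and a weak law
of large numbers suffices.

Section~2 proves (\ref{eq:intro}) in this way, for all $D>\Dmin$ when
$\Dav<\infty$. Section~3, which is not needed for that proof, derives
the two extensions mentioned in the abstract. The theorems themselves
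are known and the individual tools are classical; our contribution is
the shorter route. We do not treat the boundary level $D=\Dmin$, nor
the remaining variants and the second order refinements in \cite{DK}.

\section{The Generalized AEP}

\subsection{Notation and Definitions}

The alphabets $A$ and $\Ahat$ are Polish spaces with their Borel
$\sigma$-fields, and $\rho:A\times\Ahat\to[0,\infty)$ is measurable.
The source $\Xp=\{X_n\,;\,n\in{\mathbb Z}\}$ is a stationary ergodic
process with marginal $P$ on $A$, and $Q$ is a probability measure on
$\Ahat$. Logarithms are natural. Put
$$\rho_n(x_1^n,y_1^n)=\frac1n\sum_{i=1}^n\rho(x_i,y_i),
\qquad
B(x_1^n,D)=\{y_1^n\in\Ahat^n:\rho_n(x_1^n,y_1^n)\leq D\},$$
$$\Dmin=E_P\Big[\essinf_{Y\sim Q}\rho(X,Y)\Big],
\qquad
\Dav=E_{P\times Q}[\rho(X,Y)].$$
The quantity to be studied is
$$L_n(D)=-\frac1n\log Q^n(B(X_1^n,D))\in[0,\infty].$$

The letter $W$ always denotes a probability measure on $A\times\Ahat$
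with first marginal $P$. We write $d(W)=E_W[\rho]$ for its distortion
and $H(W)=H(W\|P\times Q)\geq0$ for its relative entropy. Thus
$H(W)=E_W[\log f]$ if $W$ has a density $f$ with respect to
$P\times Q$, and $H(W)=\infty$ otherwise. The rate-function is
$$R_1(D)=R_1(P,Q,D)=\inf\{H(W):d(W)\leq D\},\qquad D\in{\mathbb R},$$
with $\inf\emptyset=\infty$. It is nonincreasing, and it is convex
because $H$ is convex and $d$ is affine. Lastly, for $\la\leq0$ let
$$\LA_x(\la)=\log E_Q\big[e^{\la\rho(x,Y)}\big]\in(-\infty,0],
\qquad
\LA(\la)=E_P[\LA_X(\la)].$$

\subsection{Generalized AEP for I.I.D.\ Codebooks}

{\em Theorem~1. Generalized AEP \cite{DK}:}
Let $\Xp$ be stationary and ergodic, and suppose $\Dav<\infty$. Then
for every $D>\Dmin$,
$$-\frac1n\log Q^n(B(X_1^n,D))\to R_1(P,Q,D)\wpo,$$
and moreover
$$R_1(P,Q,D)=\max_{\la\leq0}\,[\la D-\LA(\la)]<\infty.$$

\medskip

{\em Remark~1:}
This contains both Theorem~1 and Proposition~2 of \cite{DK}, which are
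stated for $\Dmin<D<\Dav$.

\medskip

{\em Discussion of Proof:}
We show that for a suitable $\la^*\leq0$, with probability one,
\begin{equation}
R_1(D)\;\stackrel{(a)}{\leq}\;\la^*D-\LA(\la^*)
\;\stackrel{(b)}{\leq}\;\liminf_{n\to\infty}L_n(D)
\;\leq\;\limsup_{n\to\infty}L_n(D)
\;\stackrel{(c)}{\leq}\;R_1(D).
\label{eq:chain}
\end{equation}
Since the chain ends where it began, the existence of the limit and
both expressions for it are obtained at once.

\medskip

{\em Proof:}
{\em (a) A supporting line.}
By Jensen's inequality,
\begin{equation}
\la E_Q[\rho(x,Y)]\leq\LA_x(\la)\leq0,\qquad\la\leq0,
\label{eq:jensen}
\end{equation}
so $\LA(\la)$ is finite. Let $W_\la$ have density
$\exp\{\la\rho(x,y)-\LA_x(\la)\}$ with respect to $P\times Q$. Its
first marginal is $P$, and integrating the logarithm of the density
gives
\begin{equation}
0\leq H(W_\la)=\la\,d(W_\la)-\LA(\la).
\label{eq:identity}
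\end{equation}
Hence $H(W_\la)$ is finite, and $d(W_\la)\leq\LA(\la)/\la<\infty$ for
$\la<0$; also $d(W_0)=\Dav<\infty$. Since $L^p$ norms converge to the
$L^\infty$ norm,
$$\frac{\LA_x(\la)}{\la}
=-\log\big\|e^{-\rho(x,\cdot)}\big\|_{L^{|\la|}(Q)}
\;\to\;\essinf_{Y\sim Q}\rho(x,Y)
\qquad\mbox{as }\la\to-\infty.$$
So $\LA(\la)/\la\to\Dmin$, by (\ref{eq:jensen}) and dominated
convergence, and the measures $W_\la$ show that $R_1$ is finite on
$(\Dmin,\infty)$.

Being convex, nonincreasing and finite near $D$, the function $R_1$ is
continuous at $D$ and has a supporting line there, of some slope
$\la^*\leq0$:
\begin{equation}
R_1(D)+\la^*(t-D)\leq R_1(t)\qquad\mbox{for all }t\in{\mathbb R}.
\label{eq:support}
\end{equation}
Take $t=d(W_{\la^*})$. By (\ref{eq:identity}),
$R_1(t)\leq H(W_{\la^*})=\la^*t-\LA(\la^*)$. The terms $\la^*t$ cancel,
leaving~$(a)$.

\smallskip

{\em (b) Chernoff's bound.}
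For any $\la\leq0$, the indicator of $B(X_1^n,D)$ is at most
$\exp\{n\la[\rho_n(X_1^n,\cdot)-D]\}$. Integrating with respect to
$Q^n$ and using the ergodic theorem,
\begin{equation}
L_n(D)\;\geq\;\la D-\frac1n\sum_{i=1}^n\LA_{X_i}(\la)
\;\to\;\la D-\LA(\la)\wpo.
\label{eq:chernoff}
\end{equation}

\smallskip

{\em (c) Change of measure.}
Fix any $W$ with $d(W)<D$ and $H(W)<\infty$, and let $f$ be its
density. After setting $f(x,\cdot)=1$ for a $P$-null set of $x$, we
have $E_Q[f(x,Y)]=1$ for all $x$. Given $\Xp$, let $V_n$ be the product
probability measure on $\Ahat^n$ with density $\prod_{i=1}^nf(X_i,y_i)$
with respect to $Q^n$.

For $g\in L^1(W)$ write $S_ng=n^{-1}\sum_{i=1}^ng(X_i,y_i)$, viewed as
a function of $y_1^n$. The ergodic theorem, applied to
$x\mapsto E_Q[g(x,Y)f(x,Y)]$, gives
\begin{equation}
E_{V_n}[S_ng]\to E_W[g]\wpo.
\label{eq:mean}
\end{equation}
In fact
\begin{equation}
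E_{V_n}\big|S_ng-E_W[g]\big|\to0\wpo.
\label{eq:lln}
\end{equation}
For bounded $g$ this holds because the $V_n$-variance of $S_ng$ is at
most $\sup g^2/n$. In general, choose bounded $g_j$ with
$E_W|g-g_j|\leq1/j$. Then (\ref{eq:lln}) for $g_j$ and (\ref{eq:mean})
for $|g-g_j|$ show that the upper limit in (\ref{eq:lln}) is at most
$2/j$, for every $j$.

Both $\rho$ and $\log f$ lie in $L^1(W)$, the latter because
$H(W)<\infty$ and $u\log u\geq-1/e$. So for $\epsilon>0$,
(\ref{eq:lln}) and Markov's inequality show that the sets
$$G_n=\Big\{y_1^n\in B(X_1^n,D):
\prod_{i=1}^nf(X_i,y_i)\leq e^{n(H(W)+\epsilon)}\Big\}$$
have $V_n(G_n)\to1$ w.p.1. On the other hand,
$V_n(G_n)\leq e^{n(H(W)+\epsilon)}Q^n(B(X_1^n,D))$.
Taking logarithms, and letting $\epsilon\downarrow0$ along a sequence,
\begin{equation}
\limsup_{n\to\infty}L_n(D)\leq H(W)\wpo.
\label{eq:upper}
\end{equation}
As $R_1$ is continuous at $D$, there is a sequence of such $W$ with
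$H(W)\to R_1(D)$. This gives~$(c)$.

Thus equality holds throughout (\ref{eq:chain}). Since
(\ref{eq:chernoff}) is valid for each $\la\leq0$, it also follows that
$\la^*$ maximizes $\la D-\LA(\la)$.
\qed

\medskip

{\em Remark~2:}
The source entered only through the convergence of the averages of
countably many $P$-integrable functions of a single letter. For a
stationary ergodic random field on an integer lattice, such averages
converge over cubes \cite[Chapter~6]{Krengel}. With sums taken over
cubes, the same proof therefore gives the random field version
\cite[Theorem~26]{DK}, again for i.i.d.\ codebooks with $\Dav<\infty$
and $D>\Dmin$.

\medskip

{\em Historical Remarks:}
Earlier forms of Theorem~1 are due to Yang and Kieffer \cite{YK} for
finite alphabets, and to Dembo and Kontoyiannis \cite{DK99} and Yang
and Zhang \cite{YZ} for general alphabets. The works closest to ours
are \cite{DK} and \cite{Harrison}. In particular, the measure $W_\la$
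and the identity (\ref{eq:identity}) appear in the proof of
\cite[Proposition~2]{DK}, at the root of $\LA'(\la)=D$.

Step~$(b)$ is Chernoff's inequality \cite{Chernoff}. Step~$(c)$ is the
standard change of measure, as used for Shannon's covering lemma
\cite{Shannon} and for the lower bound in Sanov's theorem. Describing a
rate-distortion curve by its supporting lines is also classical; see
Berger \cite{Berger} and Csisz\'ar \cite{Csiszar}.

For a constant source, Theorem~1 is a case of Cram\'er's theorem, for
which short proofs in a similar spirit are known. Cerf and Petit
\cite{CP} use a supporting line to a rate-function constructed by
subadditivity. Yu \cite{Yu} combines a version of step~$(c)$ with
conditioning on the rare event. Neither argument carries over as it
stands. Here $L_n(D)$ can be infinite with positive probability for
every $n$, which obstructs subadditivity, and conditioning on the ball
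gives a bound in terms of the empirical distribution of $X_1^n$ rather
than $P$.

\section{Extensions of the Generalized AEP}

\subsection{Generalized AEP Without Moment Conditions}

Away from $\Dmin$, the assumption $\Dav<\infty$ can be dropped at
little cost.

\medskip

{\em Theorem~2. Generalized AEP for Arbitrary Distortion Measures
\cite{Harrison}:}
Let $\Xp$ be stationary and ergodic, and allow $\Dav$ and $\Dmin$ to be
infinite. For every $D\in[0,\infty)$ with $D\neq\Dmin$,
$$-\frac1n\log Q^n(B(X_1^n,D))\to R_1(P,Q,D)\in[0,\infty]\wpo.$$

\medskip

{\em Proof:}
The bounds (\ref{eq:chernoff}) and (\ref{eq:upper}) do not need
$\Dav<\infty$. In (\ref{eq:chernoff}) the ergodic theorem is applied to
a nonpositive function, so $\LA(\la)=-\infty$ is allowed.

Suppose first that $\LA(-1)=-\infty$ or $D<\Dmin$. Pick $D'>D$, with
$D'<\Dmin$ in the second case. Since $-\LA(\la)\geq|\la|\Dmin$ for
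$\la<0$, in both cases (\ref{eq:chernoff}) gives
$L_n(D)\geq L_n(D')\to\infty$ w.p.1. By (\ref{eq:upper}) at level $D'$,
no $W$ can have $d(W)\leq D$ and $H(W)<\infty$. So $R_1(D)=\infty$, as
required.

Now suppose that $\LA(-1)$ is finite and $D>\Dmin$. By monotonicity of
$L^p$ norms and of $\LA_x$,
$$\max\{1,|\la|\}\,\LA_x(-1)\leq\LA_x(\la)\leq0,\qquad\la\leq0.$$
With this in place of (\ref{eq:jensen}) the proof of Theorem~1 is
unchanged, except that $d(W_0)$ may be infinite. This matters only if
$\la^*=0$. In that case (\ref{eq:support}) and (\ref{eq:identity})
give, for all $\la<0$,
$$R_1(D)\leq R_1(d(W_\la))\leq H(W_\la)\leq-\LA(\la).$$
The right side tends to $0$ as $\la\uparrow0$ by dominated convergence,
so $(a)$ still holds.
\qed

\medskip

At $D=\Dmin$ the limit may fail to exist. Harrison \cite{Harrison}
determines exactly when this happens, and we do not reprove that
result.

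\subsection{Generalized AEP for Codebooks with Memory}

Let $\Yp=\{Y_n\,;\,n\in{\mathbb Z}\}$ be a stationary process on
$\Ahat$ with distribution $\BBQ$. Assume that for some integer $b\geq1$
and some $c\in[1,\infty)$,
\begin{equation}
c^{-1}\BBQ(E)\BBQ(F)\leq\BBQ(E\cap F)\leq c\,\BBQ(E)\BBQ(F)
\label{eq:mix}
\end{equation}
whenever $E\in\sigma(Y_i;\,i\leq0)$ and $F\in\sigma(Y_i;\,i\geq b)$.
This holds if $\Yp$ is $\psi^\pm$-mixing in the sense of \cite{DK}.
Let $P_k$ and $Q_k$ be the distributions of $X_1^k$ and $Y_1^k$. Define
$\Dmin^{(k)}$ and $kR_k(D)$ as $\Dmin$ and $R_1(D)$ were defined in
Section~2.1, with $(P_k,Q_k,\rho_k)$ in place of $(P,Q,\rho)$, and put
$\Dmin^*=\sup_k\Dmin^{(k)}$. The next result contains
\cite[Theorem~3]{DK}.

\medskip

{\em Theorem~3. Generalized AEP for Mixing Codebooks \cite{Chi}:}
Let $\Xp$ be stationary and ergodic, let $\Yp$ be stationary and
satisfy (\ref{eq:mix}), and suppose that $\rho\leq M<\infty$ almost
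everywhere with respect to $P_1\times Q_1$. Then for every $D>\Dmin^*$
the limit $R_\infty(D)=\lim_kR_k(D)$ exists and is finite, and
$$-\frac1n\log Q_n(B(X_1^n,D))\to R_\infty(D)\wpo.$$

\medskip

{\em Discussion of Proof:}
We apply Theorem~1 to long blocks separated by short gaps. Equally
spaced blocks of an ergodic source need not form an ergodic process, so
we choose each gap length by a coin toss. Ergodicity then follows from
Kakutani's random ergodic theorem \cite{Kakutani}, in the following
form. Let $T_0,T_1$ be invertible measure-preserving maps of a standard
probability space $(\Omega,\mu)$, such that every set invariant under
both has measure $0$ or $1$. Then the map
$$((\xi_1,\xi_2,\ldots),\omega)\mapsto
((\xi_2,\xi_3,\ldots),T_{\xi_1}\omega)$$
preserves the product of fair coin-tossing measure with $\mu$, and is
ergodic.

\medskip

{\em Proof:}
Replacing $\rho$ by $\min\{\rho,M\}$ affects only null sets, so assume
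$\rho\leq M$ everywhere. In this proof write
$L_n(D)=-n^{-1}\log Q_n(B(X_1^n,D))$. Fix $0<\epsilon<D-\Dmin^*$, put
$\ell=k+b+\frac12$, and take $k$ so large that $M(1-k/\ell)<\epsilon$.

Let $\xi_1,\xi_2,\ldots$ be fair $\{0,1\}$-valued coin tosses,
independent of $\Xp$ and $\Yp$. Set $t_0=0$ and
$t_j=t_{j-1}+k+b+\xi_j$. Call $\{t_{j-1}+1,\ldots,t_{j-1}+k\}$ the
$j$th block, and let $U_j$ be the restriction of $\Xp$ to it. If $T$ is
the shift on $A^{\mathbb Z}$, a set invariant under $T^{k+b}$ and
$T^{k+b+1}$ is invariant under $T$. By Kakutani's theorem, $\{U_j\}$ is
therefore stationary and ergodic, with marginal $P_k$.

Let $m=\max\{j:t_j\leq n\}$, so that $m/n\to1/\ell$ w.p.1. The first
$m$ blocks lie in $\{1,\ldots,n\}$. The average distortion over them
differs from $\rho_n$ by at most $M(1-km/n)$, which is eventually less
than $\epsilon$. Given the coin tosses, the distribution of $\Yp$ on
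these blocks lies between $c^{-m}(Q_k)^m$ and $c^m(Q_k)^m$. For
rectangles this follows by iterating (\ref{eq:mix}), and for general
sets by the monotone class theorem. Hence eventually
$$c^{-m}(Q_k)^m(B(U_1^m,D-\epsilon))
\leq Q_n(B(X_1^n,D))
\leq c^{m}(Q_k)^m(B(U_1^m,D+\epsilon)),$$
where the outer balls are formed with $\rho_k$ as the single-letter
distortion. Since $D-\epsilon>\Dmin^{(k)}$, Theorem~1 applies to both
of them, and w.p.1
\begin{equation}
\frac{kR_k(D+\epsilon)-\log c}{\ell}
\leq\liminf_{n\to\infty}L_n(D)\leq\limsup_{n\to\infty}L_n(D)
\leq\frac{kR_k(D-\epsilon)+\log c}{\ell}<\infty.
\label{eq:blocks}
\end{equation}
This statement no longer involves the coin tosses. Write
$\overline R=\limsup_kR_k$ and $\underline R=\liminf_kR_k$. Letting
$k\to\infty$,
\begin{equation}
\overline R(D+\epsilon)\leq\liminf_{n\to\infty}L_n(D)
\leq\limsup_{n\to\infty}L_n(D)\leq\underline R(D-\epsilon)\wpo.
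\label{eq:sandwich}
\end{equation}

Here $D$ and $\epsilon>0$ are arbitrary subject to
$D-\epsilon>\Dmin^*$, and the middle terms are finite by
(\ref{eq:blocks}). So $\overline R$ is finite on $(\Dmin^*,\infty)$. As
an upper limit of convex functions it is convex, and hence continuous
there. By (\ref{eq:sandwich}),
$\overline R(t+2\epsilon)\leq\underline R(t)$ for all $t>\Dmin^*$ and
$\epsilon>0$, so $\overline R=\underline R$ on this interval. Letting
$\epsilon\downarrow0$ along a sequence in (\ref{eq:sandwich}) finishes
the proof.
\qed

\medskip

{\em Historical Remarks:}
Theorem~3 is due to Chi \cite{Chi}, who also obtained a conditional
large deviations principle under a weaker mixing condition by
stochastic subadditivity \cite{ChiAP}; that result is not covered here.
Separating blocks by gaps is the usual way to exploit (\ref{eq:mix}),
and randomizing the spacing to remove periodicity is a familiar device
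in ergodic theory; see, e.g., \cite{Shields}.

\end{document}
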